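# Learning with Complementary Labels Class by Class: Separately Trained One-versus-Rest Scores Can Need Exponentially More Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Selected-Completely-at-Random assumption, complementary-label learning with $q$ classes splits into $q$ negative-unlabeled problems. Wang et al. (2024) proposed solving each with any positive-unlabeled learner and comparing the scores. We determine how well this can work when each score sees only the complementary labels of its own class. Suppose the Bayes classifier is one of $M$ known classifiers and has Massart margin $\gamma$, and each wrong label is revealed with a known probability $c$. Joint training reaches excess risk $\varepsilon$ with $O(\ln M/(c\gamma\varepsilon))$ examples. For $q\ge3$, $\gamma\le1/30$, $\varepsilon\le\gamma^4$ and $M\ge1/\varepsilon$, we prove that the worst-case sample complexity of separately trained scores combined by argmax is
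$$(q/\varepsilon)^{\Theta(1/\gamma)}\,\ln M/c .$$
The lower bound holds for arbitrary binary learners, even with known class priors. The upper bound uses a shared random seed and is not computationally efficient. For linear classifiers in dimension $d\ge12$ and margin $1/(8d)$, the decomposition forces a worst-case excess risk of at least $n^{-16/d}/(200d^2)$. The lower bounds also apply to one-versus-rest learning with ordinary labels.

## 1. Introduction

A complementary label names a class to which an example does not belong (Ishida et al., 2017). Wang et al. (2024) introduced the Selected-Completely-at-Random (SCAR) model for such labels, in which each class defines a negative-unlabeled (NU) problem. Their method SCARCE minimizes a sum of $q$ NU risks. Their meta-algorithm allows any positive-unlabeled (PU) learner to be used for each class.

Their estimation error bounds concern the one-versus-rest (OVR) surrogate risk within a function class. Their calibration theorem concerns minimization over all measurable functions. This leaves a basic question open. Suppose a good multi-class classifier is known to lie in a small class $\mathcal H$. With the best possible choice of PU learners, how much data does the meta-algorithm need to match it?

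Earlier work suggests that the cost should be modest. Under a margin condition, a single PU problem can be learned at a rate close to $1/n$ (Coudray et al., 2023). OVR is consistent (Zhang, 2004) and competitive in experiments (Rifkin & Klautau, 2004). The negative results that we know of restrict the binary learners, for example to hard decisions (Beygelzimer et al., 2009) or to a fixed base class (Daniely et al., 2012). They leave open the possibility that better binary learners remove the difficulty.

We show that no choice of binary learners removes it. Table 1 compares this with earlier results. Our contributions are as follows.

- We prove a lower bound for every learner whose $q\ge3$ scores are trained separately and combined by argmax. It applies to all losses, risk corrections and models.
- We give a decomposed learner for finite classes under a Massart margin $\gamma$. In the parameter range stated in the abstract, it matches the lower bound up to the constant in the exponent.
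- We derive two consequences. For $q\ge6$, competing with only $N$ given classifiers to accuracy of order $N^{-2}$ can require $\lfloor q/3\rfloor^N$ examples. For linear classifiers, the decomposition introduces a curse of dimensionality.

**Table 1.** Comparison with the closest earlier results.

| Work | Quantity studied | Multi-class | Lower bound for arbitrary binary learners |
|---|---|:-:|:-:|
| Daniely et al. (2012) | Errors of OVR over a fixed base class | ✓ | ✗ |
| Coudray et al. (2023) | 0-1 risk of one PU problem | ✗ | ✓ |
| Mansouri & Ben-David (2025) | 0-1 risk of one PU problem | ✗ | ✓ |
| Wang et al. (2024) | Surrogate risk of $q$ NU problems | ✓ | ✗ |
| This paper | 0-1 risk after combining $q$ NU problems | ✓ | ✓ |

## 2. Preliminaries

This section fixes the model, records what joint training achieves, and defines decomposed learners.

### 2.1. Learning with Ordinary Labels

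Let $(x,y)$ have distribution $p$ on $\mathcal X\times[q]$. Write $\eta_k(x)=p(y=k\mid x)$ and $\pi_k=p(y=k)$. The risk of a classifier is $R(f)=p(f(x)\ne y)$. Let $\mathcal H$ be a known class of classifiers.

**Assumption 1 (Margin $\gamma$).** There is $h^*\in\mathcal H$ such that, for almost every $x$,
$$\eta_{h^*(x)}(x)\ge\eta_k(x)+\gamma\qquad\text{for all }k\ne h^*(x).$$

This is the multi-class form of the condition of Massart & Nédélec (2006). It makes $h^*$ the Bayes classifier. The excess risk $\mathcal E(f)=R(f)-R(h^*)$ then satisfies
$$\gamma\,p(f\ne h^*)\le\mathcal E(f)\le p(f\neq h^*).\tag{1}$$

### 2.2. Learning with Complementary Labels

We use the SCAR generation process of Wang et al. (2024). Each class $k\ne y$ independently becomes a complementary label with probability $c_k\in(0,1]$. Let $\bar y_k\in\{0,1\}$ indicate whether $k$ is a complementary label. Then
$$\mathbb E[\bar y_k\mid x]=c_k(1-\eta_k(x)).\tag{2}$$
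The training set consists of $n$ independent examples $(X_i,\bar y_{i1},\dots,\bar y_{iq})$. The $c_k$ are known, with minimum $c_{\min}$ and maximum $c_{\max}$.

By Eq. (2), $\bar y_{h(x)}/c_{h(x)}$ is an unbiased estimate of $R(h)$. Minimizing its empirical mean gives the following standard guarantee (proved in Appendix B).

**Lemma 2.** *Let $|\mathcal H|\le M$, and let $\widehat h$ minimize $\sum_i\bar y_{i,h(X_i)}/c_{h(X_i)}$ over $\mathcal H$. Under Assumption 1,*
$$\mathbb E\,\mathcal E(\widehat h)\le\frac{8(1+\ln M)}{c_{\min}\gamma n}.$$

We call $\widehat h$ the *joint learner*.

### 2.3. Learning by Decomposition

**Definition 3.** A *decomposed learner* consists of measurable maps $\mathcal A_1,\dots,\mathcal A_q$ that produce real-valued scores
$$f_k=\mathcal A_k\big(X_1,\dots,X_n;\ \bar y_{1k},\dots,\bar y_{nk};\ \rho\big).$$
Here $\rho$ is a shared random seed independent of the data. The prediction is $f(x)=\arg\max_kf_k(x)$, with ties going to the smallest index.

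The maps may differ between classes and may depend on $\mathcal H$ and all problem parameters. There is no limit on computation, and $f$ need not belong to $\mathcal H$.

The definition covers the meta-algorithm of Wang et al. (2024) when the PU learners are run separately. It also covers the minimizers in their Theorems 7 and 10 when chosen class by class, since those objectives are sums of class-wise terms over a product of function classes. A common representation learned from the instances alone is allowed. Shared layers trained on the labels of all classes, as in their experiments, are not covered.

## 3. Main Results

We first give the lower bound and two consequences. We then present a decomposed learner and combine the two bounds.

### 3.1. Lower Bound

**Theorem 4.** *Let $q\ge3$, $N\ge2$, $m\ge1$ and $D\ge1$ be integers, and let $0<\gamma\le\frac1{30(N-1)}$. There are a finite set $\mathcal X$, a class $\mathcal H$ with $|\mathcal H|\le(2Nm^2)^D$, and a finite family $\mathcal P$ of distributions with the following properties.*

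1. *Every member of $\mathcal P$ satisfies Assumption 1, has $\pi_k=1/q$ for all $k$, and has the same marginal on $\mathcal X$.*
2. *If $c_{\max}\,n\le D\,(m\lfloor q/3\rfloor)^N$, then every decomposed learner satisfies*
$$\max_{p\in\mathcal P}\ \mathbb E\,\mathcal E(f)\ge\frac{\gamma}{25Nm^2}.$$

The proof is in Appendix C. It uses the transitivity of score comparisons. At a given test point, we build $2(N-1)$ problems in which consecutive problems give one binary learner identical data. Solving all of them correctly would require
$$S_1<S_2^+<\dots<S_N^+\qquad\text{and}\qquad S_N^-<\dots<S_2^-<S_1,$$
where each $S$ is the score of one learner. The learner at level $\ell$ faces a random table with $(m\lfloor q/3\rfloor)^{\ell-1}$ entries. The two tables at level $N$ differ in a single entry. Unless the sample detects that entry, $S_N^+=S_N^-$, and one comparison must fail.

**Remark 5.** Knowledge of the class priors and the marginal cannot help, since both are constant over $\mathcal P$. Taking $c_k=1$ gives OVR learning with ordinary labels. The theorem also holds when each example has exactly one uniformly chosen complementary label, with $c_{\max}=1/(q-1)$.

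### 3.2. Two Consequences

The first consequence concerns choosing among a few given classifiers. The second concerns linear classifiers, meaning maps $x\mapsto\arg\max_k(\langle w_k,x\rangle+b_k)$. Both are proved in Appendix D.

**Corollary 6.** *Let $q\ge6$ and $N\ge2$. There are a class of $N$ classifiers and a family of distributions with margin $1/(30N)$ such that, whenever $c_{\max}n\le\lfloor q/3\rfloor^N$, every decomposed learner has worst-case expected excess risk at least $1/(750N^2)$. On this family, the joint learner has expected excess risk $O(N\ln N/(c_{\min}n))$.*

**Corollary 7.** *Let $q\ge3$, $d\ge12$ and $n\ge1$. There are a finite class of linear classifiers on $\mathbb R^d$ and a family of distributions with margin $1/(8d)$ such that every decomposed learner has worst-case expected excess risk at least*
$$\frac{n^{-16/d}}{200\,d^2}.$$
*On this family, the joint learner has expected excess risk $O(d\ln(dn)/(c_{\min}n))$.*

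**Remark 8.** When no margin is prescribed, Corollary 6 shows that excess risk $\varepsilon$ can require $q^{\Omega(1/\sqrt\varepsilon)}$ examples, with only $O(1/\sqrt\varepsilon)$ classifiers in $\mathcal H$. This does not contradict the surrogate bounds of Wang et al. (2024). It shows that no change of class-wise loss, correction or function class can turn them into a general 0-1 guarantee relative to $\mathcal H$ with sample size polynomial in $q$, $1/c_{\min}$, $1/\varepsilon$ and $|\mathcal H|$.

### 3.3. Outbidding Approach

In the lower bound, each comparison moves the posterior by $\gamma$, so the chain has length $O(1/\gamma)$. We now use this limit to build a learner. Each class submits an integer bid of size $O(1/\gamma)$ and tries to outbid its rivals when it is the Bayes class.

Let $|\mathcal H|\le M$ and set
$$L=\Big\lceil\frac2\gamma\Big\rceil+1,\quad \Lambda=\ln\frac{8q(qM)^L}{\varepsilon},\quad s=\Big\lceil\frac{35\Lambda}{c_{\min}\gamma^2}\Big\rceil,\quad n_0=\Big\lceil\frac{32qs}{\varepsilon}\Big(\frac{4Lq^3}{\varepsilon}\Big)^{L}\Big\rceil .$$

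A *cell* is a set $C=\bigcap_{t=1}^L\{x:h_t(x)=k_t\}$ with $h_t\in\mathcal H$ and $k_t\in[q]$. Let $n(C)$ count the instances among $X_1,\dots,X_{n_0}$ that lie in $C$. The cell is *heavy* if $n(C)\ge s$, and *light* otherwise. For a heavy cell and $v\in\{0,1\}^{n_0}$, define
$$\widehat\eta(k,v,C)=1-\frac1{c_k\,n(C)}\sum_{i\le n_0:\,X_i\in C}v(i).$$

A *scenario* is a tuple $\omega=(h,v_1,\dots,v_q)$ with $h\in\mathcal H$ and $v_k\in\{0,1\}^{n_0}$. It is *valid* if every heavy cell $C$ satisfies
$$\widehat\eta(k,v_k,C)\ge-\gamma/4\quad\text{for all }k,\tag{3}$$
$$\widehat\eta(l,v_l,C)\ge\widehat\eta(k,v_k,C)+\gamma/2\quad\text{whenever }C\subseteq\{h=l\}\text{ and }k\ne l.\tag{4}$$
The set $\Omega$ of valid scenarios depends on the instances only, so every class can compute it.

For a finite multiset $Z$ of instances, a *bidding rule* $F$ assigns a value $F(k,v,z)\in\{0,\dots,L\}$ to each class $k$, vector $v$ and $z\in Z$. Let $\mathrm{err}_Z(F,\omega)$ be the fraction of $z\in Z$ at which $h(z)$ is not the unique maximizer of $k\mapsto F(k,v_k,z)$.

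> **Algorithm 1.** Outbidding (the learner for class $k$)
>
> **Input:** instances $X_1,\dots,X_{2n_0}$, bits $v_k=(\bar y_{ik})_{i\le n_0}$, seed $\rho$, test instance $x$.
> 1. Form $\Omega$ and the multiset $Z=\{x,X_{n_0+1},\dots,X_{2n_0}\}$. If $\Omega$ is empty, return $0$.
> 2. By a fixed rule depending only on $(\Omega,Z)$, choose a distribution over bidding rules that minimizes $\max_{\omega\in\Omega}\mathbb E_F\,\mathrm{err}_Z(F,\omega)$.
> 3. Draw $F$ from this distribution using $\rho$.
>
> **Output:** $f_k(x)=F(k,v_k,x)$.

All classes draw the same $F$, and each evaluates it on its own bits. The learner is therefore decomposed. It has the following guarantee (proved in Appendix E).

**Theorem 9.** *Let $q,M\ge2$ and $\gamma,\varepsilon\in(0,1)$, and let $|\mathcal H|\le M$. Under Assumption 1, Algorithm 1 has $\mathbb E\,\mathcal E(f)\le\varepsilon$. Its sample size satisfies*
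$$2n_0\le\Big(\frac q{\gamma\varepsilon}\Big)^{O(1/\gamma)}\frac{\ln M}{c_{\min}}.$$

### 3.4. Sample Complexity

Suppose $c_k=c$ for all $k$. Let $n_{\rm dec}$ be the least $n$ such that, for every class of at most $M$ classifiers, some decomposed learner has expected excess risk at most $\varepsilon$ on all distributions satisfying Assumption 1. Theorems 4 and 9 give the following result (see Appendix F).

**Theorem 10.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $q\ge3$, $c\in(0,1]$, $0<\gamma\le1/30$, $0<\varepsilon\le\gamma^4$ and $M\ge1/\varepsilon$,*
$$\Big(\frac q\varepsilon\Big)^{\kappa_1/\gamma}\frac{\ln M}{c}\ \le\ n_{\rm dec}\ \le\ \Big(\frac q\varepsilon\Big)^{\kappa_2/\gamma}\frac{\ln M}{c}.$$

**Remark 11.** The decomposition preserves the factor $\ln M/c$ from Lemma 2, but moves $1/\gamma$ into the exponent. For fixed $q\ge3$, $c$ and $\gamma\le1/30$, and classes of size at most $n^2$, the best worst-case rate of a decomposed learner is $n^{-\Theta(\gamma)}$. The joint learner has rate $O(\ln n/n)$.

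## 4. Conclusion

Splitting complementary-label learning into NU problems is exact at the level of risks, but solving those problems separately can be very costly. Under a Massart margin $\gamma$, and in the range of Theorem 10, the worst-case cost is a factor $(q/\varepsilon)^{\Theta(1/\gamma)}$. Better PU learners cannot remove it. A polynomial guarantee for all finite classes requires sharing label information between classes, or replacing the argmax rule.

## A. Discussions

### A.1. Related Work

Long & Servedio (2013) and Zhang & Agarwal (2020) study when a given surrogate and score class are consistent relative to a hypothesis class in the realizable case. Kleinberg et al. (2023) show that class-wise forecasting guarantees need not imply multi-class ones. Casacuberta et al. (2025) show that post-processing a multiaccurate predictor need not give agnostic learning. These works concern particular losses or properties of predictors. Theorem 4 restricts only the data available to each score and the rule that combines the scores.

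Our proofs use several familiar ideas. Chains of overlapping views appear in Fischer et al. (1986) and Rubinstein (1989). The iterated probability thresholds in Appendix E resemble the belief operators of Monderer & Samet (1989). The random-walk count there is in the spirit of dependent random choice (Fox & Sudakov, 2011). Lemma 2 is the usual fast-rate argument, and we claim no novelty for it.

### A.2. Limitations

The bounds are worst-case statements, and the hard distributions have irregular posteriors. The constants $\kappa_1$ and $\kappa_2$ do not match. Algorithm 1 needs a shared seed, knowledge of $\gamma$, and the solution of a very large finite game. Some restriction on the combining rule is unavoidable, because an unrestricted rule could decode the training bits from real-valued scores.

## B. Proof of Lemma 2

Write $c=c_{\min}$. Fix $h\in\mathcal H$ and let
$$V=\bar y_{h(x)}/c_{h(x)}-\bar y_{h^*(x)}/c_{h^*(x)}.$$
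By Eqs. (1) and (2), we have $\mathbb EV=\mathcal E(h)$, $|V|\le1/c$, and
$$\mathbb EV^2\le\frac2c\,p(h\ne h^*)\le\frac{2\mathcal E(h)}{c\gamma}.$$
Take $\lambda=c\gamma/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-\lambda V}\le1-\lambda\mathcal E(h)/2$. Hence
$$\Pr\Big(\sum_iV_i\le0\Big)\le e^{-nc\gamma\mathcal E(h)/8}.$$
A union bound gives $\Pr(\mathcal E(\widehat h)>t)\le\min\{1,Me^{-nc\gamma t/8}\}$. Integrating over $t\ge0$ proves the lemma. ∎

## C. Proof of Theorem 4

Put $r=\lfloor q/3\rfloor$, $K=rm$ and $\alpha=(N-1)\gamma$. Then $1/5\le r/q\le1/3$ and $\alpha\le1/30$.

The space $\mathcal X$ consists of $D$ disjoint blocks of equal mass, each with its own parameters. We first describe one block, giving masses relative to that block.

### C.1. The Distributions

**Instances.** Choose disjoint sets of classes $G_{\rm odd}$, $G_{\rm even}$ and $G_{\rm fill}$, each of size $r$. Let $G_\ell$ be $G_{\rm odd}$ or $G_{\rm even}$ according to the parity of $\ell$, and let $A_\ell=G_\ell\times[m]$. A block has two parts:

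- the *cube* $A_1\times\dots\times A_N\times G_{\rm fill}$, with total mass $r/q$ spread uniformly;
- one point $o_k$ of mass $1/q$ for each $k\notin G_{\rm fill}$.

We write a cube point as $x=(a_1,\dots,a_N,\phi)$, with $a_\ell=(g_\ell,u_\ell)$.

**Profiles.** Let $j\in[m]$, and let $T:A_1\times\dots\times A_{\ell-1}\to[0,1]$ be a table with average entry $\overline T$. For $\ell=1$, the table is a single number. A class $k\in G_\ell$ has *profile* $(\ell,j,T)$ if
$$\eta_k(x)=\mathbb I\big(a_\ell=(k,j)\big)\,T(a_1,\dots,a_{\ell-1})\ \text{ on the cube},\qquad \eta_k(o_k)=1-\overline T/m,$$
and $\eta_k=0$ at the other points $o_{k'}$. The prior of such a class is
$$\frac rq\cdot\frac{\overline T}{K}+\frac1q\Big(1-\frac{\overline T}m\Big)=\frac1q .$$

**Parameters.** The parameters of a block are $\ell\in[N-1]$, $\sigma\in\{\pm1\}$, $j,j'\in[m]$, and a sign table $w:A_1\times\dots\times A_\ell\to\{\pm1\}$. For $t\in[N]$, define
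$$b_t^\sigma=\tfrac25-\sigma(N-t)\gamma .$$
These offsets satisfy
$$b^\sigma_{t+1}-b^\sigma_t=\sigma\gamma,\qquad b_1^\sigma+\sigma\alpha=\tfrac25,\qquad b_N^\sigma=\tfrac25.\tag{5}$$
The posterior is defined as follows.

- Each $k\in G_\ell$ has profile $\big(\ell,\ j,\ b_\ell^\sigma+\alpha\,w(\cdot,(k,j))\big)$.
- Each $k\in G_{\ell+1}$ has profile $\big(\ell+1,\ j',\ b^\sigma_{\ell+1}+\alpha w\big)$.
- Each class $k$ outside the three groups has posterior $1$ at $o_k$ and $0$ elsewhere.
- At a cube point, the remaining probability goes to class $\phi$. At a point $o_k$, it is divided equally over $G_{\rm fill}$.

All table entries lie in $[\frac25-2\alpha,\frac25+2\alpha]\subseteq[\frac13,\frac7{15}]$. At a cube point, only $g_\ell$, $g_{\ell+1}$ and $\phi$ can have positive posterior, so the remaining probability is nonnegative.

Every class outside $G_{\rm fill}$ has prior $1/q$. The classes in $G_{\rm fill}$ have equal priors, which are therefore also $1/q$.

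**Margin.** There are three cases.

1. At a cube point with $u_\ell=j$ and $u_{\ell+1}=j'$, Eq. (5) gives $\eta_{g_{\ell+1}}-\eta_{g_\ell}=\sigma\gamma$. Both posteriors are at least $1/3$, so $\eta_\phi\le1/3$. The Bayes class is $g_{\ell+1}$ if $\sigma=+1$ and $g_\ell$ if $\sigma=-1$, with margin $\gamma$.
2. At any other cube point, $\eta_\phi\ge8/15$. The Bayes class is $\phi$, with margin at least $1/15\ge\gamma$.
3. At $o_k$, we have $\eta_k\ge8/15$. The Bayes class is $k$, with margin at least $1/15$.

The Bayes classifier on a block thus depends only on $(\ell,\sigma,j,j')$. Let $\mathcal P$ contain the distributions given by all choices of parameters in the $D$ blocks, and let $\mathcal H$ contain their Bayes classifiers. Then $|\mathcal H|\le(2Nm^2)^D$, and part 1 holds.

### C.2. A Cycle of Comparisons

Fix a decomposed learner. Independently in each block, draw $(\ell,\sigma,j,j')$ uniformly and then draw $w$ uniformly.

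Fix a cube point $x=(a_1,\dots,a_N,\phi)$ in one block. Let $E_{\ell,\sigma}$ be the event that this block has level $\ell$ and sign $\sigma$, and that
$$j=u_\ell,\qquad j'=u_{\ell+1},\qquad w(a_1,\dots,a_\ell)=\sigma.$$
These $2(N-1)$ events are disjoint, and each has probability $1/(4(N-1)m^2)$. Put
$$e_{\ell,\sigma}=\Pr\big(f(x)\ne h^*(x)\mid E_{\ell,\sigma}\big).$$

**Lemma 12.** *If $c_{\max}n\le DK^N$, then $\sum_{\ell,\sigma}e_{\ell,\sigma}\ge4/5$.*

*Proof.* We realize the relevant scores from all these experiments on one probability space.

*Tables.* Let $w^+$ and $w^-$ be sign tables on $A_1\times\dots\times A_{N-1}$ with $w^\sigma(a_1,\dots,a_{N-1})=\sigma$. Their other entries are independent uniform signs, common to both tables. For $\ell\in[N]$, let
$$w^\sigma_\ell=w^\sigma(\,\cdot\,,a_\ell,\dots,a_{N-1}),$$
which is a table on $A_1\times\dots\times A_{\ell-1}$. In particular, $w_N^\sigma=w^\sigma$ and $w_1^\sigma=\sigma$. Let $\eta^{\ell,\sigma}$ be the posterior function of class $g_\ell$ under the profile $(\ell,u_\ell,b^\sigma_\ell+\alpha w^\sigma_\ell)$.

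Given $E_{\ell,\sigma}$, the table $w$ has the law of $w^\sigma_{\ell+1}$. Also, $w_\ell^\sigma=w_{\ell+1}^\sigma(\cdot,a_\ell)$. Hence, given $E_{\ell,\sigma}$, the pair $(\eta_{g_\ell},\eta_{g_{\ell+1}})$ on this block has the law of $(\eta^{\ell,\sigma},\eta^{\ell+1,\sigma})$.

*Data.* Draw the seed, the instances $X_1,\dots,X_n$, and the parameters of the other blocks once. If $X_i$ lies in another block, generate its complementary labels once, and let $B_i^{\ell,\sigma}$ be its bit for class $g_\ell$.

If $X_i$ lies in the block of $x$, independently draw $U_i$ uniformly from $[0,1]$ and coins $\xi_{ik}\sim\mathrm{Bernoulli}(c_k)$. Set
$$B_i^{\ell,\sigma}=\xi_{i,g_\ell}\cdot\begin{cases}\mathbb I\big(U_i>\eta^{\ell,\sigma}(X_i)\big),&\ell\text{ odd},\\ \mathbb I\big(U_i<1-\eta^{\ell,\sigma}(X_i)\big),&\ell\text{ even}.\end{cases}\tag{6}$$
For consecutive levels, $\eta^{\ell,\sigma}+\eta^{\ell+1,\sigma}\le1$. The two intervals on which the indicators vanish are therefore disjoint, up to a null set. They represent the events $y_i=g_\ell$ and $y_i=g_{\ell+1}$. It follows that the instances, together with $B^{\ell,\sigma}$ and $B^{\ell+1,\sigma}$, have exactly the joint law of the data of these two classes given $E_{\ell,\sigma}$.

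*Comparisons.* Run $\mathcal A_{g_\ell}$ on the bits $B^{\ell,\sigma}$. Let $S_\ell^\sigma$ be the pair consisting of its score at $x$ and $-g_\ell$. Order these pairs lexicographically, which implements the tie-breaking rule. A correct prediction requires the Bayes class to beat its rival, so
$$\Pr(S^+_{\ell+1}\le S^+_\ell)\le e_{\ell,+},\qquad\Pr(S^-_{\ell+1}\ge S^-_\ell)\le e_{\ell,-}.\tag{7}$$

*The two ends.* By Eq. (5), the table at level $1$ equals $2/5$ for both signs. Hence $S_1^+=S_1^-$.

At level $N$, the two tables differ in one entry, by $2\alpha$. Thus $\eta^{N,+}$ and $\eta^{N,-}$ differ by $2\alpha$ on cube points of total mass $r/(qDK^N)$. They differ by $2\alpha/(mK^{N-1})$ at $o_{g_N}$, which has mass $1/(qD)$, and they agree elsewhere. By Eq. (6) and a union bound over the examples,
$$\Pr(S_N^+\ne S_N^-)\le\Pr(B^{N,+}\ne B^{N,-})\le c_{\max}n\cdot\frac{4\alpha r}{qDK^N}\le\frac2{45}.\tag{8}$$

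The relations
$$S_1^+<\dots<S_N^+=S_N^-<\dots<S_1^-=S_1^+$$
cannot all hold. By Eqs. (7) and (8), $\sum_{\ell,\sigma} e_{\ell,\sigma}+2/45\ge1$. ∎

*Proof of Theorem 4, part 2.* By Lemma 12, every cube point is assigned a non-Bayes class with probability at least
$$\frac{4/5}{4(N-1)m^2}\ge\frac1{5Nm^2}.$$
The cubes have total mass $r/q\ge1/5$. By Eq. (1), the expected excess risk averaged over the parameters is at least $\gamma/(25Nm^2)$. Some member of $\mathcal P$ attains at least this average. ∎

*One uniform complementary label (Remark 5).* Put $c=1/(q-1)\le1/2$. In place of Eq. (6), use $\mathbb I\big(U_i<c(1-\eta^{\ell,\sigma}(X_i))\big)$ for odd $\ell$ and $\mathbb I\big(1-U_i<c(1-\eta^{\ell,\sigma}(X_i))\big)$ for even $\ell$. Bits at consecutive levels are then mutually exclusive and have the required means, so their joint law is correct. Eq. (8) and the rest of the proof are unchanged.

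## D. Proofs of Corollaries 6 and 7

*Proof of Corollary 6.* Apply Theorem 4 with $m=D=1$ and $\gamma=1/(30N)$. Every cube point falls under the first margin case. Thus $\mathcal H$ consists of the $N$ classifiers that predict $g_t$ on the cube, for $t\in[N]$, and predict $k$ at $o_k$. Theorem 4 and Lemma 2 give the two bounds. ∎

*Proof of Corollary 7.* Take $D=1$, $N=\lfloor d/4\rfloor-1$, $\gamma=1/(8d)$ and $m=\lceil n^{1/N}\rceil$. Then $N\ge2$, $d/8\le N\le d/4$ and $m\le2n^{1/N}$. The hypotheses of Theorem 4 hold, and
$$\frac\gamma{25Nm^2}\ge\frac{n^{-2/N}}{200d^2}\ge\frac{n^{-16/d}}{200d^2},\qquad|\mathcal H|\le2dn.$$
Lemma 2 gives the bound for the joint learner. It remains to represent $\mathcal H$ by linear classifiers.

Choose distinct unit vectors $\psi(k)\in\mathbb R^2$ for $k\in[q]$, and distinct unit vectors $\chi(j)\in\mathbb R^2$ for $j\in[m]$. Embed the instances in $\mathbb R^{4N+4}\subseteq\mathbb R^d$ by
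$$x\mapsto\big(\psi(g_1),\chi(u_1),\dots,\psi(g_N),\chi(u_N),\psi(\phi),0\big),\qquad o_k\mapsto(0,\dots,0,\psi(k)).$$
Fix $(\ell,\sigma,j,j')$. Put $t=\ell+1$ if $\sigma=+1$, and $t=\ell$ otherwise. Use the following affine scores, written in terms of the coordinates of a cube point:

- for $k\in G_t$, the score $\langle\psi(k),\psi(g_t)\rangle+\langle\chi(j),\chi(u_\ell)\rangle+\langle\chi(j'),\chi(u_{\ell+1})\rangle-2+\tau$;
- for $k\in G_{\rm fill}$, the score $\langle\psi(k),\psi(\phi)\rangle$;
- for every other class, the score $0$.

On the cube, the best class in $G_{\rm fill}$ is $\phi$, with score $1$. The best class in $G_t$ is $g_t$. Its score is $1+\tau$ when $(u_\ell,u_{\ell+1})=(j,j')$, and is below $1$ otherwise if $\tau>0$ is small enough.

Finally, add to the score of every class $k$ the same large multiple of the inner product of $\psi(k)$ with the last two embedding coordinates. This changes nothing on the cube and makes $k$ the winner at $o_k$. The resulting linear classifier is the Bayes classifier on the support. ∎

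## E. Proof of Theorem 9

Algorithm 1 needs each instance only through its pattern $(h(x))_{h\in\mathcal H}$. We run it on these finitely many patterns, so all its choices are measurable.

Put $\theta=\varepsilon/(4Lq)$ and $\delta=8sq^L/n_0$. Call $Z$ *regular* if every light cell contains at most $8s$ of its $n_0+1$ points. Any fixed $h_1,\dots,h_L$ partition $\mathcal X$ into at most $q^L$ cells. If $Z$ is regular, the light cells of this partition contain at most a $\delta$ fraction of $Z$.

We first bound the value of the game in Algorithm 1.

**Lemma 13.** *If $\Omega\neq\emptyset$ and $Z$ is regular, some distribution over bidding rules satisfies $\mathbb E_F\,\mathrm{err}_Z(F,\omega)\le\varepsilon/2$ for every $\omega\in\Omega$.*

*Proof.* There are finitely many scenarios and bidding rules. By von Neumann's minimax theorem, it suffices to fix a distribution $\mu$ on $\Omega$ and find one rule $F$ with $\mathbb E_{\omega\sim\mu}\mathrm{err}_Z(F,\omega)\le\varepsilon/2$.

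*The rule.* Call $(k,v)$ a *view* if $\mu(v_k=v)>0$. For $z\in Z$, let $Q_0(z)$ contain all views. For $t=1,\dots,L$, let $Q_t(z)$ contain the views $(l,v)$ such that
$$\mu\Big(h(z)=l\ \text{ and }\ (k,v_k)\in Q_{t-1}(z)\text{ for some }k\ne l\ \Big|\ v_l=v\Big)>\theta.\tag{9}$$
Let $F(k,v,z)$ be the largest $t\le L$ with $(k,v)\in Q_t(z)$. Set it to $0$ if $(k,v)$ is not a view.

An error at $z$ means that some $k\ne l=h(z)$ bids at least as much as $l$. We distinguish two cases according to the bid of $k$.

*The rival bids less than $L$.* Write its bid as $t-1$, with $t\le L$. Then $(k,v_k)\in Q_{t-1}(z)$ and $(l,v_l)\notin Q_t(z)$. For fixed $z$, $t$ and $l$, conditioning on $v_l$ and using Eq. (9) shows that such an error has probability at most $\theta$. This case contributes at most $Lq\theta=\varepsilon/4$.

*The rival bids $L$.* Fix a view $(k_0,v^0)$. We claim that it belongs to $Q_L(z)$ for at most a $\delta(q/\theta)^L$ fraction of $z\in Z$.

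Run the following random walk from this view. At step $t=1,\dots,L$:

1. Draw a scenario $\omega_t$ from $\mu$ conditioned on $v_{k_{t-1}}=v^{t-1}$, and let $h_t$ be its classifier.
2. Draw $k_t$ uniformly from $[q]\setminus\{k_{t-1}\}$.
3. Let $v^t$ be the vector of class $k_t$ in $\omega_t$.

The walk does not depend on $z$. Let $W_z$ be the event that $h_t(z)=k_{t-1}$ for all $t$.

Suppose the current view is in $Q_{L-t+1}(z)$. By Eq. (9), with conditional probability at least $\theta/q$, step $t$ has $h_t(z)=k_{t-1}$ and moves into $Q_{L-t}(z)$. Therefore
$$(k_0,v^0)\in Q_L(z)\quad\Longrightarrow\quad\Pr(W_z)\ge(\theta/q)^L.\tag{10}$$

On $W_z$, the point $z$ lies in the cell $C=\bigcap_t\{h_t=k_{t-1}\}$. This cell must be light. If it were heavy, Eq. (4) applied to each $\omega_t$ and Eq. (3) applied to $\omega_L$ would give
$$1\ge\widehat\eta(k_0,v^0,C)\ge\widehat\eta(k_L,v^L,C)+\frac{L\gamma}2\ge-\frac\gamma4+\frac{L\gamma}2>1.$$
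By regularity, for every outcome of the walk, $W_z$ holds for at most a $\delta$ fraction of $Z$. Averaging over the walk and using Eq. (10) proves the claim.

Apply the claim to the $q$ views of a scenario drawn from $\mu$. The second case contributes at most
$$q\delta\Big(\frac q\theta\Big)^L=\frac{8qs}{n_0}\Big(\frac{4Lq^3}\varepsilon\Big)^L\le\frac\varepsilon4 .$$
Adding the two cases proves the lemma. ∎

*Proof of Theorem 9.* There are at most $(qM)^L$ cells. Let $\omega^*$ be the scenario formed by $h^*$ and the observed bits.

*Validity.* Condition on the instances, and fix a heavy cell $C$ and a class $k$. The variables $\bar y_{ik}/c_k$ are independent over $i$. They lie in $[0,1/c_{\min}]$, have variance at most $1/c_{\min}$, and have mean $1-\eta_k(X_i)$.

By Bernstein's inequality, $\widehat\eta(k,v_k,C)$ differs by more than $\gamma/4$ from the average of $\eta_k$ over the $n(C)$ instances with probability at most
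$$2e^{-c_{\min}s\gamma^2/35}\le2e^{-\Lambda}.$$
If no such deviation occurs, Assumption 1 gives Eqs. (3) and (4). A union bound over cells and classes yields $\Pr(\omega^*\notin\Omega)\le\varepsilon/4$.

*Regularity.* Fix a cell $C$, and let the test instance be random. We use the multiplicative Chernoff bounds.

- If $n_0\,p(C)\ge2s$, then $C$ is light with probability at most $e^{-s/4}$.
- Otherwise $(n_0+1)p(C)\le4s$, and $C$ contains more than $8s$ points of $Z$ with probability at most $e^{-4s/3}$.

Both probabilities are at most $e^{-\Lambda}$. Hence $Z$ fails to be regular with probability at most $\varepsilon/4$.

*Prediction.* Condition on the first $n_0$ examples, the multiset $Z$ and the seed. These determine $F$ and $\omega^*$. By exchangeability, the test instance is uniform on $Z$, so its conditional probability of receiving a non-Bayes class is at most $\mathrm{err}_Z(F,\omega^*)$. Averaging over the seed and applying Lemma 13 gives
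$$\Pr\big(f(x)\ne h^*(x)\big)\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon2=\varepsilon .$$
Eq. (1) gives the risk bound. The bound on $2n_0$ follows from $L\le4/\gamma$ and $\Lambda=O\big(\gamma^{-1}\ln(qM/\varepsilon)\big)$. ∎

## F. Proof of Theorem 10

Since $\varepsilon\le\gamma$, we have $q/(\gamma\varepsilon)\le(q/\varepsilon)^2$. Theorem 9 therefore gives the upper bound.

For the lower bound, apply Theorem 4 with
$$N=\Big\lfloor\frac1{30\gamma}\Big\rfloor+1,\qquad m=\Big\lfloor\frac\gamma{\sqrt{2\varepsilon}}\Big\rfloor,\qquad D=\Big\lfloor\frac{\ln M}{\ln(1/\varepsilon)}\Big\rfloor .$$
Then $N\ge2$, $(N-1)\gamma\le1/30$ and $\frac1{30\gamma}\le N\le\frac1{15\gamma}$. It follows that $2Nm^2\le1/\varepsilon$, so $|\mathcal H|\le M$. Also,
$$\frac\gamma{25Nm^2}\ge\frac65\,\varepsilon>\varepsilon .$$
Hence $n_{\rm dec}>DK^N/c$, where $K=m\lfloor q/3\rfloor$.

Because $\varepsilon^{-1/4}\ge1/\gamma\ge30$, we have $m\ge\varepsilon^{-1/4}/2$. This gives
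$$K\ge\frac{q\,\varepsilon^{-1/4}}{10}\ge\Big(\frac q\varepsilon\Big)^{1/8},\qquad K^{3/2}\ge m^{3/2}\ge2\ln\frac1\varepsilon .$$
Finally, $D\ge\ln M/(2\ln(1/\varepsilon))$ and $N-3/2\ge N/4$. Therefore
$$DK^N\ge K^{N/4}\ln M\ge\Big(\frac q\varepsilon\Big)^{1/(960\gamma)}\ln M .$$
This proves the lower bound. ∎
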